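\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{The Continuous-Time Two-Hop Half-Duplex Relay Channel:\\ Pre-Log $3/4$ for Equal SNRs and Fixed Out-of-Band Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the discrete-time two-hop Gaussian relay channel with equal signal-to-noise ratios (SNRs), a half-duplex (HD) relay attains only half of the full-duplex pre-log, even if its switching pattern carries information. We show that this factor changes in continuous time. We consider additive white Gaussian noise links, a relay with an instantaneous transmit/receive switch, and limits on the power emitted outside a given frequency band. For any two link SNRs and any relay out-of-band allowance bounded away from zero, we determine the capacity to within $O(1+\log\log \mathrm{SNR})$. For equal SNRs and any fixed positive allowance, the pre-log is exactly $3/4$. The relay achieves it by listening briefly at the zero crossings of its own transmit waveform. The gain requires data-dependent switching, since predetermined schedules attain only $1/2$, however fast they are. The converse covers switching that adapts to the received signal, and samples the relay's listening set with a determinantal point process. In the same symmetric setting, we also show that a switch clocked at $\mathrm{SNR}^{\sigma}$ times the Nyquist rate, $\sigma>0$, yields exactly the pre-log $\min\{1/2+\sigma,3/4\}$.
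\end{abstract}

\section{Introduction}

A half-duplex (HD) relay that connects a source to an otherwise unreachable destination must divide its time between listening and transmitting. Suppose that both links are additive white Gaussian noise (AWGN) channels with signal-to-noise ratio (SNR) $P$. The cost of the HD constraint is usually measured by the pre-log, i.e., the limit as $P\to\infty$ of the capacity per real dimension divided by $\frac12\ln P$. An ideal full-duplex (FD) relay has pre-log $1$ \cite{cover}, and a relay that alternates between the two modes has pre-log $1/2$. Kramer \cite{kramer} observed that the switching pattern can itself carry information, and Lutz, Hausl, and K\"otter \cite{lutz} used this to find the capacity of noise-free cascades. For the noisy discrete-time two-hop channel, Zlatanov, Jamali, and Schober \cite{zjs} expressed the capacity as
\begin{equation}\label{eq:zjs}
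\max_{P_U}\min\Big\{(1-P_U)\max_{p(x_1|x_2=0)} I(X_1;Y_1|X_2=0),\ \max_{p(x_2):\,\Pr\{X_2\neq0\}=P_U} I(X_2;Y_2)\Big\},
\end{equation}
where $X_1,X_2$ are the inputs of source and relay, and $Y_1,Y_2$ are the outputs at relay and destination. In their scheme, the relay listens whenever the codeword it is sending has a zero. However, a switch with two states per symbol conveys at most one bit per symbol, see also \cite{cardone}. Hence, the pre-log of (\ref{eq:zjs}) is still $1/2$.

A radio emits a waveform, and a waveform has zeros even when none of its symbols is zero. This suggests applying the principle of \cite{zjs} to the zero crossings. The relay cannot do so for free, since it collects no energy at isolated instants, and a strictly band-limited waveform that vanishes on an interval vanishes everywhere. The following rough calculation shows the trade-off. Listening for a fraction $\delta$ of each Nyquist interval reduces the first-hop SNR to $\delta P$. If the relay's waveform has amplitude $A$, muting it at arbitrary instants creates out-of-band power of order $A^2\delta$. Muting it around its zero crossings creates only $A^2\delta^3$. Keeping this power bounded and balancing the hops by $\delta P=A^2$ gives $A^2=P^{1/2}$ in the first case and $A^2=P^{3/4}$ in the second.

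Fast switching has been proposed before. In rapid on-off-division duplex \cite{rodd}, nodes switch on slots of one or more symbols. In zero-interval modulation and sampling \cite{zims}, a node inserts a silent interval into each symbol and samples its peer there. Time-selective sampling of the radio-frequency signal has also been considered as a receiver technique for FD operation \cite{garikapati}. The use of a sinusoid to control the zeros of a band-limited signal appears in \cite{bardavid}, and the information carried by zero crossings was studied in \cite{shamai}. We are not aware of an earlier capacity result, or converse, that relates sub-symbol HD switching to the out-of-band power it generates.

In this paper, we show that both exponents in the above calculation are optimal. Assuming an instantaneous switch, we approximate the capacity for all link SNRs and all relay out-of-band allowances bounded away from zero, with a gap that grows at most doubly logarithmically in the SNR. For equal SNRs and a fixed allowance, the pre-log is $3/4$, and it is $1/2$ if the schedule is predetermined. Thus, data-dependent switching, which is worth at most one bit in (\ref{eq:zjs}), is worth an unbounded number of bits in continuous time. As applications, we find the exact pre-log for equal SNRs as a function of the clock rate of the switch. We also show that two HD terminals can exchange messages with sum pre-log $4/3$.

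\section{System Model}

We first define the channel and the HD constraint, and then collect the facts about signal spaces that the proofs need.

\subsection{Channel Model}

All signals are real, and rates are in nats per unit time. The band $\B\subset\R$ is a finite union of bounded intervals of positive length and is symmetric about zero. Hence, both low-pass and band-pass channels are included. We scale time so that $\B$ has measure one, i.e., there is one real dimension per unit time, and we put $F=\sup\B$. Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto the signals with spectrum in $\B$.

In a code of duration $T$, source and relay send waveforms $x_1$ and $x_2$ that vanish outside $[0,T]$ and always satisfy
\begin{equation}\label{eq:constr}
\|x_1\|^2\le P_1T,\qquad \|x_2\|^2\le P_2T,\qquad \|x_1-\Pi x_1\|^2\le\eta_0T,\qquad \|x_2-\Pi x_2\|^2\le\eta T.
\end{equation}
Limiting the out-of-band energy of time-limited signals is a standard way to model a band limit, cf.\ \cite{wyner}. The noises at relay and destination are independent, white, and Gaussian with unit two-sided spectral density. Thus, $P_1,P_2>0$ are the link SNRs, and $\eta\in(0,P_2]$ is the relay's out-of-band allowance in units of the in-band noise power. The source's allowance $\eta_0$ is any number in $(0,1]$, and its value does not affect our bounds.

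The source maps a uniformly distributed message $W$ to $x_1$. The destination has a receive filter and observes $Y_2$, which is $\Pi x_2$ plus white noise on the whole time axis. For fixed $\eta$ the filter is immaterial, see Remark~\ref{rem:filter}.

\subsection{Mathematical Modelling of the HD Constraint}

The relay listens on a measurable set $S\subset[0,T]$. It is silent on $S$ and hears nothing outside $S$, i.e.,
\begin{equation}\label{eq:hd}
x_2(t)=0\ \text{ for } t\in S,\qquad dY_1(t)=\mathbf 1_S(t)\,\big(x_1(t)\,dt+dB_1(t)\big),
\end{equation}
where $B_1$ is a standard Brownian motion. Each code specifies an arbitrarily fine finite partition of $[0,T]$ into decision intervals. At the start of each interval, the relay chooses $S$ and $x_2$ on that interval as measurable functions of everything it has heard so far. As in \cite{zjs}, switching takes no time and leaves no residual self-interference.

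The capacity $C$ is the supremum of the rates for which the error probability vanishes along a sequence of codes with $T\to\infty$. We write $C_{\rm fix}$ for the capacity when $S$ is a deterministic set, which may be arbitrarily fragmented. We write $C_\nu$ for the capacity when $S$ may be adaptive but must be a union of clock cells $[i/\nu,(i+1)/\nu)\cap[0,T]$.

\subsection{Signal Spaces}

For the converse, we use the following form of Landau's dimension count \cite{landau}.

\begin{lemma}\label{lem:space}
Fix $P_1$ and $P_2$. There are $N=T+o(T)$ orthonormal functions $\phi=(\phi_1,\dots,\phi_N)^\T$ with spectrum in $\B$ such that $\|\phi(t)\|\le1$ for all $t$, and such that the projection $\Pi_N$ onto their span satisfies $\|\Pi x-\Pi_Nx\|^2\le T$ for every $x$ supported in $[0,T]$ with $\|x\|^2\le(P_1+P_2)T$.
\end{lemma}
\begin{IEEEproof}
The projection $\Pi$ is convolution with a function $r_\B$ that satisfies $r_\B(0)=\|r_\B\|^2=1$. The eigenvalues $\lambda_j\in[0,1]$ of $\Pi\mathbf 1_{[0,T]}\Pi$ therefore satisfy $\sum\lambda_j=T$ and $\sum\lambda_j^2=\int(T-|t|)^+r_\B(t)^2dt=T-o(T)$. Thus $\sum\lambda_j(1-\lambda_j)=o(T)$, and $T+o(T)$ eigenvalues exceed $1/(1+P_1+P_2)$. Let $\phi$ consist of the corresponding eigenfunctions. Then $\|\Pi x-\Pi_Nx\|^2\le\|x\|^2/(1+P_1+P_2)$. Bessel's inequality applied to $r_\B(\cdot-t)$ gives $\|\phi(t)\|\le1$.
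\end{IEEEproof}

For achievability, we use $L$-periodic functions with the norm $\|\cdot\|_L$ of $L^2[0,L]$. Volumes refer to this norm, and ``polynomial'' means real $L$-periodic trigonometric polynomial. We will use Bernstein's inequality: if the frequencies of $p$ lie in $[-F_0,F_0]$, then $\|p'\|\le2\pi F_0\|p\|$ holds for both $\|\cdot\|_L$ and $\|\cdot\|_\infty$.

Let $\V^+$ be the space of polynomials with frequencies in $[-2F,2F]$. We call $S\subset\R/L\mathbb Z$ \emph{sparse} if this circle can be partitioned into arcs of length at most $1/F$ so that $S$ occupies at most a fraction $1/64$ of each arc. Fix $\gamma\in(0,1/2]$ and a smooth function $0\le w\le1$ that equals one on $[0,1]$ and vanishes outside $[-\gamma,1+\gamma]$. For $L$-periodic $p$, put $\tilde p(t)=w(t/L)p(t)$, so that $\|\tilde p\|^2\le2\|p\|_L^2$.

\begin{lemma}\label{lem:per}
(i) There is a function $\epsilon_L\to0$ such that, if all frequencies of an $L$-periodic $p$ are at distance at least $L^{-1/2}$ from a set $\Omega$, then the energy of $\tilde p$ in $\Omega$ is at most $\epsilon_L\|p\|_L^2$.

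(ii) If $S$ is sparse and $f\in\V^+$, there is an $L$-periodic $z\perp\V^+$ with $f+z=0$ on $S$ and $\|z\|_L^2\le2\int_Sf^2\le\|f\|_L^2$.

(iii) Let $\mathcal U$ be the space of all polynomials with frequencies in a given symmetric subset of $[-F,F]$, and let $\dim\mathcal U\le L$. Then $\{u\in\mathcal U:\|u\|_\infty\le1\}$ has volume at least $3^{-\lceil7FL\rceil}$.
\end{lemma}
\begin{IEEEproof}
(i) If $p$ has Fourier coefficients $p_j$, the Fourier transform of $\tilde p$ at $\zeta$ is $L\sum_jp_j\hat w(L\zeta-j)$. The Cauchy--Schwarz inequality with weights $|\hat w(L\zeta-j)|$, followed by integration over $\Omega$, gives the claim with $\epsilon_L=\big(\sup_s\sum_j|\hat w(s-j)|\big)\int_{|s|\ge\sqrt L}|\hat w(s)|ds$.

(ii) On an arc $J$, we have $\sup_Jp^2\le|J|^{-1}\int_Jp^2+2\int_J|pp'|$. Summing over the arcs and using Bernstein's inequality gives $\int_Sp^2\le\frac{1+8\pi}{64}\|p\|_L^2\le\frac12\|p\|_L^2$ for $p\in\V^+$. Let $\mathsf G$ be the self-adjoint operator on $\V^+$ with $\langle p,\mathsf Gp\rangle=\int_Sp^2$, and put $x=\mathbf 1_{S^c}(I-\mathsf G)^{-1}f$. The projection of $x$ onto $\V^+$ is $f$. Hence $z=x-f$ is orthogonal to $\V^+$, and $\|z\|_L^2=\langle f,\mathsf G(I-\mathsf G)^{-1}f\rangle\le2\langle f,\mathsf Gf\rangle$.

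(iii) Take $\lceil7FL\rceil$ equally spaced points. By Bernstein's inequality, $\|u\|_\infty$ is at most twice the maximum of $|u|$ on these points. A standard Gaussian element of $\mathcal U$ has variance $\dim\mathcal U/L\le1$ at each point. \v Sid\'ak's inequality \cite{sidak} states that $\Pr\{|Z_i|\le s\ \forall i\}\ge\prod_i\Pr\{|Z_i|\le s\}$ for centered jointly Gaussian $Z_i$. With $s=1/2$, each factor exceeds $1/3$. The claim follows since the Gaussian density is at most one.
\end{IEEEproof}

\section{Capacity}

In this section, we state the capacity bounds, construct the coding scheme, and prove the converse.

\subsection{The Approximate Capacity}

Put $a=\frac12\ln(1+P_1)$, $b=\frac12\ln(1+P_2)$, and $c=\frac12\ln(1+\eta)$. For $\kappa\in\{1,3\}$, define
\begin{equation}\label{eq:gamma}
\Gamma_\kappa=\min\Big\{a,\ b,\ \max\Big\{\frac{\kappa a+c}{\kappa+1},\ \frac{ab}{a+b-c}\Big\}\Big\}.
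\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on $\B$, such that for all $P_1,P_2>0$ and $0<\eta\le P_2$,
\begin{align}
\Gamma_3-K-\tfrac16\ln(1+1/\eta)\ &\le\ C\ \le\ \Gamma_3+\tfrac14\ln(2+a)+\tfrac52,\label{eq:main}\\
\Gamma_1-K-\tfrac12\ln(1+1/\eta)\ &\le\ C_{\rm fix}\ \le\ \Gamma_1+2.\label{eq:fix}
\end{align}
In particular, if $\eta>0$ is fixed and $P_1=P_2=P\to\infty$, then
\begin{equation}\label{eq:prelog}
C=\tfrac34\cdot\tfrac12\ln P+O(\ln\ln P),\qquad C_{\rm fix}=\tfrac12\cdot\tfrac12\ln P+O(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bounds are proved in Section~\ref{sec:ach} and the upper bounds in Section~\ref{sec:conv}. For $a=b\to\infty$ and fixed $c$, we have $\Gamma_3=3a/4+O(1)$ and $\Gamma_1=a/2+O(1)$, which gives (\ref{eq:prelog}).
\end{IEEEproof}

\subsection{Achievability}\label{sec:ach}

We use block decode-and-forward, in which the relay's codeword determines its listening set, as in \cite{zjs}. We first list the properties that the codebooks must have.

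A polynomial is \emph{interior} if its frequencies are at distance at least $L^{-1/2}$ from $\R\setminus\B$. A \emph{design} specifies, for a sequence $L\to\infty$, a space $\V$ of interior polynomials of dimension $N\le L$, an interior polynomial $f_0$, nonempty codebooks $\mathcal C_1\subset\V$ and $\mathcal C_2\subset f_0+\V$, and a sparse set $S(f)$ for each $f\in\mathcal C_2$. We require, for all $p,\bar p\in\mathcal C_1$ and $f,\bar f\in\mathcal C_2$, that
\begin{align}
&\|p\|_L^2\le P_1L/2,\qquad\|f\|_L^2\le P_2L/4,\qquad\int_{S(f)}f^2\le\eta L/8,\label{eq:D1}\\
&\int_{S(f)}(p-\bar p)^2\ge9L\ \text{ if }p\ne\bar p,\qquad\|f-\bar f\|_L^2\ge9L\ \text{ if }f\ne\bar f.\label{eq:D2}
\end{align}
The rates of the design are $R_i=\liminf L^{-1}\ln|\mathcal C_i|\ge0$ for $i=1,2$.

\begin{lemma}\label{lem:design}
Let $(R_1,R_2)$ be the rate pair of a design, or a convex combination of the rate pairs of two designs with the same sequence $L$. Then $C\ge\min\{R_1,R_2\}$. The same bound holds for $C_{\rm fix}$ if the sets $S(f)$ do not depend on $f$.
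\end{lemma}
\begin{IEEEproof}
We use a fixed number of consecutive blocks of duration $(1+2\gamma)L$, each with a central part of length $L$, and let $L\to\infty$.

\textit{Encoding and Transmission:} In a block with codewords $p$ and $f$, the source sends $\tilde p$. The relay sends $\tilde f+\tilde z$, with $z$ from Lemma~\ref{lem:per}(ii), and listens on $S(f)$ within the central part. This obeys (\ref{eq:hd}). By (\ref{eq:D1}), the transmitted energies per block are at most $P_1L$ and $P_2L$, and $\|\tilde z\|^2\le\eta L/2$. By Lemma~\ref{lem:per}(i), the out-of-band energies of $\tilde p$ and $\tilde f$ and the in-band energy of $\tilde z$ are $o(L)$, uniformly over the codewords. Hence, (\ref{eq:constr}) holds for large $L$. Moreover, on the central part of each block, $\Pi x_2$ differs from $f$ by $o(\sqrt L)$ in norm.

\textit{Decoding:} The relay projects its observation onto the restriction of $\V$ to $S(f)$, in the norm of $L^2(S(f))$. The destination subtracts $f_0$ and projects the central part of its observation onto $\V$. In both cases, the projected noise is standard Gaussian in at most $L$ dimensions, so its norm is below $1.1\sqrt L$ with probability tending to one. By (\ref{eq:D2}), nearest-neighbor decoding succeeds at both nodes.

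Now group the blocks into frames that contain the two designs in a given rational proportion. In each frame, the relay forwards the data it decoded in the previous frame. The relay sends dummy codewords in the first frame, and the source does so in the last. Letting the number of frames grow, $\gamma\to0$, and the proportion approach the desired one proves the lemma.
\end{IEEEproof}

\textit{Codebooks:} Let $n$ be the largest integer for which the tone of frequency $n/L$ is interior, and put $\omega=2\pi n/L$. Let $\V$ be spanned by the interior sines and cosines of frequencies $j/L$, $1\le j<n$. Then $N\le L$, $N/L\to1$, and $\omega\to2\pi F$. Choose a power level $Q\in[\eta,P_2]$, and put
\[
A=\tfrac12\sqrt Q,\qquad\theta=\tfrac1{64}(\eta/Q)^{1/\kappa},\qquad f_0(t)=A\sin\omega t.
\]
Let $\mathcal C_2$ be a maximal $3\sqrt L$-separated subset of
\begin{equation}\label{eq:body}
\big\{A(\sin\omega t+g):\ g\in\V,\ \|g\|_\infty\le1/32\big\}.
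\end{equation}
Let $\mathcal C_1$ be a maximal $\sqrt{18\pi L/\theta}$-separated subset of the ball of radius $\sqrt{P_1L/2}$ in $\V$. The first two conditions in (\ref{eq:D1}) and the second condition in (\ref{eq:D2}) hold by construction.

\textit{Listening Sets:} Let $\tau_k=k\pi/\omega$ for $0\le k<2n$. For $\kappa=1$, put $t_k=\tau_k$. For $\kappa=3$, let $t_k$ be a zero of $f$ with $|t_k-\tau_k|\le1/(16\omega)$. Such a zero exists because $\sin(1/16)>1/32$. In both cases, set
\[
S(f)=\bigcup_k\,[t_k-\theta/\omega,\ t_k+\theta/\omega]\pmod L.
\]
This set occupies a fraction $2\theta/\pi$ of each arc of length $\pi/\omega$ centered at a point $\tau_k$, so it is sparse for large $L$. We have $|f|\le2A$ and $|f'|\le2A\omega$. For $\kappa=3$, the latter gives $|f|\le2A\theta$ on $S(f)$. Therefore, in both cases,
\[
\int_{S(f)}f^2\le4A^2\theta^\kappa L\le\eta L/64,
\]
which completes (\ref{eq:D1}).

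Next, let $p\in\V$. Since $p^2$ has degree less than $2n$, we have $\sum_kp(\tau_k)^2=(\omega/\pi)\|p\|_L^2$. For $|s|\le\theta/\omega$, the point $t_k+s$ is within $5/(64\omega)\le1/(4\pi\omega)$ of $\tau_k$. The Cauchy--Schwarz and Bernstein inequalities then give
\[
\sum_k\big(p(t_k+s)-p(\tau_k)\big)^2\le\frac{\|p'\|_L^2}{4\pi\omega}\le\frac{\omega}{4\pi}\|p\|_L^2 .
\]
By the triangle inequality, $\sum_kp(t_k+s)^2\ge\frac\omega{4\pi}\|p\|_L^2$. Integrating over $s$ yields
\begin{equation}\label{eq:frame}
\int_{S(f)}p^2\ge\frac\theta{2\pi}\|p\|_L^2\qquad\text{for all }p\in\V,
\end{equation}
which completes (\ref{eq:D2}). Since (\ref{eq:frame}) holds for every $f$, the source does not need to know when the relay listens.

\textit{Rates:} The balls of radius $r$ around a maximal $r$-separated subset cover the set from which it is drawn. This gives $|\mathcal C_1|\ge(\theta P_1/36\pi)^{N/2}$. A ball of radius $3\sqrt L$ in at most $L$ dimensions has volume at most $e^{6L}$, so Lemma~\ref{lem:per}(iii) gives $|\mathcal C_2|\ge(A/32)^N3^{-\lceil7FL\rceil}e^{-6L}$. Put $q=\frac12\ln(1+Q)\in[c,b]$. Using also $R_1,R_2\ge0$, we obtain
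\begin{equation}\label{eq:pair}
R_1\ge a-\frac{q-c}\kappa-K',\qquad R_2\ge q-K',\qquad K'=K+\frac1{2\kappa}\ln(1+1/\eta),
\end{equation}
where $K$ depends only on $F$.

If $c\ge a$, the choice $q=c$ achieves $a-K'\ge\Gamma_\kappa-K'$. Now let $c<a$. The choice $q=\min\{b,(\kappa a+c)/(\kappa+1)\}$ achieves $q-K'$. Alternatively, use $q=c$ for a fraction $b/(a+b-c)$ of the time and $q=b$ otherwise, counting only $R_1\ge0$ for the second design. This achieves $ab/(a+b-c)-K'$. The better of the two rates is at least $\Gamma_\kappa-K'$. For $\kappa=1$ the listening set is deterministic, so the lower bounds in both (\ref{eq:main}) and (\ref{eq:fix}) follow.

\subsection{Converse}\label{sec:conv}

Consider a sequence of codes with rate $R$ and vanishing error probability. Put $I_1=I(W;Y_1)$ and $I_2=I(x_2;Y_2)$. By Fano's inequality and data processing, $RT\le\min\{I_1,I_2\}+o(T)$. Let $\phi$ and $N$ be as in Lemma~\ref{lem:space}, and define
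\[
G=\int_S\phi(t)\phi(t)^\T dt,\qquad D=\tfrac12\,\E\ln\det(I+e^{2a}G).
\]
The random matrix $G$ satisfies $0\preceq G\preceq I$ and $\operatorname{tr}G\le T$. We show that a large $I_1$ requires a large $D$, and that a large $D$ limits $I_2$.

\textit{Source-Relay Link:} Let $\mathsf Q_x$ be the law of $Y_1$ when the source sends $x$. Given the past, the part of $S$ in the next decision interval is deterministic. Applying the Cameron--Martin formula interval by interval gives
\[
\ln\frac{d\mathsf Q_x}{d\mathsf Q_0}=\int_Sx\,dY_1-\frac12\int_Sx^2.
\]
Let $\bar{\mathsf Q}$ be the mixture of the laws $\mathsf Q_{\bv^\T\phi}$ over $\bv\sim\mathcal N(0,e^{2a}I)$. Completing the square yields
\[
\ln\frac{d\bar{\mathsf Q}}{d\mathsf Q_0}=\max_{\bv}\Big\{\bv^\T\!\int_S\phi\,dY_1-\tfrac12\bv^\T G\bv-\tfrac12e^{-2a}\|\bv\|^2\Big\}-\tfrac12\ln\det(I+e^{2a}G).
\]
Hence, for every $\bv$,
\[
\ln\frac{d\mathsf Q_{\bv^\T\phi}}{d\bar{\mathsf Q}}\le\tfrac12\ln\det(I+e^{2a}G)+\tfrac12e^{-2a}\|\bv\|^2.
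\]
This is the usual regret bound for Bayesian linear regression, cf.\ \cite{kakade}. Choose $\bv$ with $\bv^\T\phi=\Pi_Nx_1$. Then the last term is at most $T/2$. Moreover, under $\mathsf Q_{x_1}$, the mean of $\ln(d\mathsf Q_{x_1}/d\mathsf Q_{\bv^\T\phi})$ is $\frac12\E\int_S(x_1-\Pi_Nx_1)^2\le\frac12(\eta_0+1)T\le T$. Since $I_1\le\E\ln(d\mathsf Q_{x_1}/d\bar{\mathsf Q})$, we obtain
\begin{equation}\label{eq:I1}
I_1\le D+\tfrac32T.
\end{equation}

\textit{Relay-Destination Link:} Let $f=\Pi_Nx_2$. Correlating $Y_2$ with $\phi$ gives a vector $\bY\in\R^N$. It is the coefficient vector of $f$ plus standard Gaussian noise independent of $(x_2,S)$. The rest of $Y_2$ is the signal $\Pi x_2-f$, whose energy is at most $T$, in independent white noise. This part adds at most $T/2$ to the mutual information, so
\begin{equation}\label{eq:I2}
I_2\le h(\bY)-\tfrac N2\ln(2\pi e)+\tfrac12T.
\end{equation}
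Since $x_2$ vanishes on $S$, we have $\int_Sf^2\le\|x_2-f\|^2\le(\eta+1)T$. With $y(t)=\bY^\T\phi(t)$, it follows that
\begin{equation}\label{eq:mom}
\E\|\bY\|^2\le e^{2b}T+o(T),\qquad\E\int_Sy^2=\E\int_Sf^2+\E\operatorname{tr}G\le2e^{2c}T.
\end{equation}
Relations (\ref{eq:I1})--(\ref{eq:mom}) and $G\preceq I$ already give
\begin{equation}\label{eq:cut}
R\le\min\{a+2,\ b+\tfrac12\}.
\end{equation}

\textit{Sampling the Listening Set:} The set $S$ may have unbounded entropy, so we cannot afford to condition on it. We condition on at most $N$ random points of $S$ instead.

Let $\mathcal T$ be the disjoint union of the sets $[0,T]^M$, $0\le M\le N$, with the measure $d\bt=dt_1\cdots dt_M/M!$. Its total mass is at most $e^T$. For $\bt=(t_1,\dots,t_M)$, let $\Delta(\bt)$ be the Gram determinant of $\phi(t_1),\dots,\phi(t_M)$, with $\Delta=1$ for $M=0$. Hadamard's inequality gives $0\le\Delta\le1$. Expanding into principal minors and applying the Cauchy--Binet formula gives
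\[
\det(I+e^{2a}G)=\int_{\mathcal T}e^{2aM}\Delta(\bt)\prod_{i=1}^M\mathbf 1_S(t_i)\,d\bt .
\]
Given $(S,\bY)$, we may therefore draw $\bt$ with the density
\begin{equation}\label{eq:dpp}
p_S(\bt)=\frac{e^{2aM}\Delta(\bt)\prod_i\mathbf 1_S(t_i)}{\det(I+e^{2a}G)} .
\end{equation}
This is a determinantal point process \cite{macchi}. Define
\[
\bar M=\E M,\qquad\ell=\bar Ma-D,\qquad H=\E\ln p_S(\bt).
\]
The density (\ref{eq:dpp}) is bounded and $\mathcal T$ has finite measure, so $H$ is finite. By (\ref{eq:dpp}),
\begin{equation}\label{eq:H}
H=2\ell+\E\ln\Delta\le2\ell\le2Na.
\end{equation}
Comparing $p_S$ with the uniform density on $\mathcal T$ gives
\begin{equation}\label{eq:side}
0\le I(\bY;\bt)\le I(S,\bY;\bt)\le H+T\le2\ell+T.
\end{equation}
In particular, $\ell\ge-T/2$.

We next show that $y$ is small at the sampled points. Put $\psi(t)=1+e^{-2c}y(t)^2$. The integral of $\prod_i\psi(t_i)\mathbf 1_S(t_i)$ over $\mathcal T$ is at most $\exp\int_S\psi$. Applying Jensen's inequality to $\ln\big(\prod_i\psi(t_i)/p_S(\bt)\big)$, conditionally on $(S,\bY)$, and then using (\ref{eq:mom}), we get
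\begin{equation}\label{eq:small}
\E\sum_{i=1}^M\ln\psi(t_i)\le H+\E\int_S\psi\le H+3T.
\end{equation}

Given $\bt$, let $\bY^\perp$ be the component of $\bY$ orthogonal to $\phi(t_1),\dots,\phi(t_M)$. Almost surely $\Delta(\bt)>0$, and the linear map $\bY\mapsto(y(t_1),\dots,y(t_M),\bY^\perp)$ has Jacobian $\sqrt{\Delta(\bt)}$. Put $\varepsilon=1/(1+a)$ and
\[
Z=\int_\R(1+s^2)^{-(1+\varepsilon)/2}ds\le2+2/\varepsilon=2(2+a).
\]
Then, for each $\bt$, the following function of $\bY$ is a probability density on $\R^N$:
\[
\sqrt{\Delta(\bt)}\ \prod_{i=1}^M\frac{\psi(t_i)^{-(1+\varepsilon)/2}}{e^cZ}\ \cdot\ \frac{\exp(-\frac12e^{-2b}\|\bY^\perp\|^2)}{(2\pi e^{2b})^{(N-M)/2}}.
\]
The entropy $h(\bY|\bt)$ is at most the expected negative logarithm of this density. By (\ref{eq:mom}) and (\ref{eq:small}),
\[
h(\bY|\bt)\le-\tfrac12\E\ln\Delta+\tfrac{1+\varepsilon}2(H+3T)+\bar M(c+\ln Z)+(N-\bar M)\big(b+\tfrac12\ln2\pi\big)+\tfrac12T+o(T).
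\]
By (\ref{eq:H}), we have $\frac12(H-\E\ln\Delta)=\ell$ and $\varepsilon H/2\le N$. Also, $\varepsilon\le1$ and $\ln Z\le\frac12\ln2\pi+\ln(2+a)$. Inserting $h(\bY)=I(\bY;\bt)+h(\bY|\bt)$ into (\ref{eq:I2}), and rewriting (\ref{eq:I1}) in terms of $\ell$, we arrive at
\begin{align}
I_2&\le I(\bY;\bt)+\ell+\bar Mc+(N-\bar M)b+T\big(\ln(2+a)+\tfrac92\big)+o(T),\label{eq:key2}\\
I_1&\le\bar Ma-\ell+\tfrac32T.\label{eq:key1}
\end{align}
In view of (\ref{eq:side}), a loss of $\ell$ on the first hop buys at most about $3\ell$ on the second. Of this, $2\ell$ comes from the positions of the sampled points and $\ell$ from the waveform given those positions.

\textit{Combining the Bounds:} Let $\mu=\max\{3,(b-c)/a\}$, so that $b\le\mu a+c$. Using (\ref{eq:side}), (\ref{eq:key2}), (\ref{eq:key1}), and $\ell\ge-T/2$, we obtain
\begin{align*}
\mu I_1+I_2&\le\bar M(\mu a+c)+(N-\bar M)b-(\mu-3)\ell+T\Big(\ln(2+a)+\frac{11+3\mu}2\Big)+o(T)\\
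&\le T\big(\mu a+c+\ln(2+a)+4+2\mu\big)+o(T).
\end{align*}
Since $\mu\ge3$, this gives $R\le\frac{\mu a+c}{\mu+1}+\frac14\ln(2+a)+\frac52$. The first term equals either $(3a+c)/4$ or $ab/(a+b-c)$. Together with (\ref{eq:cut}), this proves the upper bound in (\ref{eq:main}).

\textit{Predetermined Schedules:} Now $G$ is deterministic. Write its eigenvalues as $e^{-2r_j}$, with $r_j\in[0,\infty]$. We bound $h(\bY)$ using the Gaussian density with inverse covariance matrix $e^{-2b}I+e^{-2c}G$. Then (\ref{eq:I1})--(\ref{eq:mom}) give
\[
I_1\le\sum_j(a-r_j)^++2T+o(T),\qquad I_2\le\sum_j\min\{b,c+r_j\}+\tfrac32T+o(T).
\]
For $\mu=\max\{1,(b-c)/a\}$, we have $\mu(a-r)^++\min\{b,c+r\}\le\mu a+c$ for all $r\ge0$. Hence $R\le\frac{\mu a+c}{\mu+1}+2$. Together with (\ref{eq:cut}), this proves the upper bound in (\ref{eq:fix}) and completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:filter}
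Without the destination's filter, the last term in (\ref{eq:I2}) becomes $(1+\eta)T/2$, so the upper bounds grow by at most $\eta/2$. The lower bounds remain valid, since the destination may apply the filter itself. Thus, (\ref{eq:prelog}) also holds without the filter.
\end{remark}

\section{Application Examples: Clocked Switches and Several HD Nodes}

In this section, we determine how fast the switch has to be, and we apply the coding scheme to two other HD channels.

\subsection{Clocked Switch}

The relay in (\ref{eq:zjs}) can switch once per dimension, whereas the relay in Theorem~\ref{thm:main} can switch at any time. The next theorem covers the clock rates in between.

\begin{theorem}\label{thm:clock}
Fix $0\le\alpha<1$, $\sigma>0$, and $\eta_*>0$. Let $P_1=P_2=P$, $\eta=\eta_*P^\alpha$, and $\nu=P^\sigma$. Then
\begin{equation}\label{eq:clock}
\lim_{P\to\infty}\frac{C_\nu}{\frac12\ln P}=\min\Big\{\frac{1+\alpha}2+\sigma,\ \frac{3+\alpha}4\Big\}.
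\end{equation}
In particular, for fixed $\eta$, the pre-log $3/4$ is attained if and only if $\sigma\ge1/4$.
\end{theorem}

\begin{IEEEproof}
\textit{Converse:} The second term in (\ref{eq:clock}) is an upper bound by (\ref{eq:main}), because $1/(2-\alpha)\le(3+\alpha)/4$. For the first term, consider the multiset of clock cells that contain $t_1,\dots,t_M$. Since $S$ is a union of cells, the conditional density of $\bt$ given this multiset and $(S,\bY)$ is proportional to $\Delta(\bt)$ and does not depend on $(S,\bY)$. Hence, $I(\bY;\bt)$ is at most the entropy of the multiset, and
\[
I(\bY;\bt)\le\ln\binom{\lceil\nu T\rceil+N}N\le T\big(1+\ln(1+\nu)\big)+o(T).
\]
Adding (\ref{eq:key2}) and (\ref{eq:key1}) with $a=b$ gives $2C_\nu\le a+c+\ln(1+\nu)+\ln(2+a)+7$, as required.

\textit{Achievability:} It suffices to achieve the pre-log $(1+\alpha)/2+\sigma$ for every $0<\sigma<(1-\alpha)/4$ and every clock with $\nu\ge P^\sigma$. The listening windows can no longer be made short enough to balance the hops. We therefore also move the zeros together into clusters, which flattens the waveform around them.

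Fix a large $\tau$. Let $\mathcal E^+$ be spanned by the sines and cosines of all frequencies $l/\tau$, where $l\ge1$ is an integer with $[(l-1)/\tau,(l+1)/\tau]\subset\B$. Let $\mathcal E$ be obtained by deleting one of these frequencies, and put $m=\dim\mathcal E$. Then $m\le\tau$, and $m/\tau\to1$ as $\tau\to\infty$. The spaces $\mathcal E$ and $\mathcal E^+$ are the solution spaces of linear differential equations with constant coefficients, of orders $m$ and $m+2$. Hence, $\mathcal E$ has a basis $v_j(t)=t^j+O(t^m)$, $0\le j<m$, and $\mathcal E^+$ contains functions $v_j^+(t)=t^j+O(t^{m+1})$, $0\le j\le m$. All of these functions are $\tau$-periodic.

Below, the small constants $\epsilon_i>0$ and all implied constants may depend on $\B$, $\tau$, and $\eta_*$, but not on $P$ or $L$. We take $P$ large and put
\[
\lambda=\frac{1-\alpha-4\sigma}{2(m-1)},\qquad\rho=P^{-\lambda},\qquad\delta=P^{-\sigma},\qquad A^2=\epsilon_1\,\eta\,\rho^{2-2m}\delta^{-3}=\epsilon_1\eta_*P^{1-\sigma}.
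\]
For large $\tau$ we have $0<\lambda<\sigma$, so $\rho\to0$ and $\delta/\rho\to0$ as $P\to\infty$.

Let $L=n\tau$ with $n$ odd, and let $\mathcal U$ be the $n$-dimensional space of polynomials with frequencies in $(-\frac1{2\tau},\frac1{2\tau})$. For $u\in\mathcal U$, we have $\tau\sum_{k=0}^{n-1}u(k\tau)^2=\|u\|_L^2$. Put $\V=\{\sum_{j<m}u_jv_j:u_j\in\mathcal U\}$. For large $L$, the elements of $\V$ and $\mathcal E^+$ are interior. The shifts of the spectrum of $\mathcal U$ by distinct multiples of $1/\tau$ are disjoint. Therefore $N=mn$, and $\|\sum_ju_jv_j\|_L^2$ lies within constant factors of $\sum_j\|u_j\|_L^2$.

Write $\chi(s)=\prod_{i=1}^m(s-i)=\sum_{j=0}^m\chi_js^j$. Let $\mathcal C_2$ be a maximal $3\sqrt L$-separated set of functions of the form
\begin{equation}\label{eq:cluster}
f=A\sum_{j=0}^m\chi_j\rho^{m-j}v_j^++A\sum_{j=0}^{m-1}\rho^{m-j}u_jv_j,\qquad u_j\in\mathcal U,\quad\|u_j\|_\infty\le\epsilon_2,
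\end{equation}
where the first sum is $f_0$. Uniformly in $k$ and in $0\le s\le m+1$,
\[
f(k\tau+\rho s)=A\rho^m\big(\chi(s)+O(\epsilon_2+\rho)\big),\qquad f'(k\tau+\rho s)=O(A\rho^{m-1}).
\]
For small $\epsilon_2$, the function $f$ thus has zeros $t_{ki}$ with $|t_{ki}-k\tau-i\rho|\le\rho/4$, for $0\le k<n$ and $1\le i\le m$.

Let $S(f)$ be the union of the clock cells that meet one of the intervals $[t_{ki}-\delta,t_{ki}+\delta]$. This set depends on the position of the block relative to the clock, which does not affect the proof of Lemma~\ref{lem:design}. It lies within $2\delta$ of the points $t_{ki}$, so it is sparse for large $P$. Moreover, $\int_{S(f)}f^2=O(LA^2\rho^{2m-2}\delta^3)\le\eta L/8$ for small $\epsilon_1$, and $\|f\|_\infty^2=O(A^2)=o(P)$. Hence, the relay's conditions in (\ref{eq:D1}) hold. Applying Lemma~\ref{lem:per}(iii) to each $u_j$ in (\ref{eq:cluster}) and comparing volumes gives
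\begin{equation}\label{eq:c2}
\ln|\mathcal C_2|\ge N\Big(\ln A+\frac{m+1}2\ln\rho\Big)-O(L).
\end{equation}

For $p=\sum_ju_jv_j\in\V$, define $\|p\|_*^2=\sum_j\rho^{2j}\|u_j\|_L^2$. Fix $|r|\le\delta$ and write $t_{ki}+r=k\tau+\rho s_{ki}$, so that $|s_{ki}-i|\le1/3$. Then
\[
p(t_{ki}+r)=\sum_{j<m}\big(s_{ki}^j+O(\rho)\big)\,\rho^ju_j(k\tau+\rho s_{ki}).
\]
For each $k$, the matrix $(s_{ki}^j+O(\rho))_{i,j}$ is a small perturbation of a Vandermonde matrix with separated nodes, so its inverse is uniformly bounded. If each $u_j(k\tau+\rho s_{ki})$ were replaced by $u_j(k\tau)$, the sum of the squares over $k$ and $i$ would therefore be at least a positive constant times $\|p\|_*^2$. This replacement changes the vector of samples by $O(\sqrt\rho)\|p\|_*$ in Euclidean norm, because
\[
\sum_k\big(u_j(k\tau+\rho s_{ki})-u_j(k\tau)\big)^2\le(m+1)\rho\|u_j'\|_L^2=O(\rho)\|u_j\|_L^2 .
\]
Hence $\sum_{k,i}p(t_{ki}+r)^2\ge\epsilon_3\|p\|_*^2$ for large $P$. Integrating over $r$ gives $\int_{S(f)}p^2\ge\epsilon_3\delta\|p\|_*^2$.

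Let $\mathcal C_1$ be a maximal subset of $\{p\in\V:\|p\|_L^2\le PL/2\}$ whose distinct elements satisfy $\epsilon_3\delta\|p-\bar p\|_*^2\ge9L$. This completes the design, and comparing volumes gives
\begin{equation}\label{eq:c1}
\ln|\mathcal C_1|\ge N\Big(\frac12\ln(P\delta)+\frac{m-1}2\ln\rho\Big)-O(L).
\end{equation}
The code of Lemma~\ref{lem:design} listens only on clock cells. By (\ref{eq:c2}) and (\ref{eq:c1}), it achieves a pre-log of at least
\[
\frac m\tau\big(1-\sigma-(m+1)\lambda\big)=\frac m\tau\Big(\frac{1+\alpha}2+\sigma-2\lambda\Big).
\]
Letting $\tau\to\infty$ gives $m/\tau\to1$ and $\lambda\to0$, which concludes the proof.
\end{IEEEproof}

\subsection{Two-Way Links and Relay Chains}

Inequality (\ref{eq:frame}) allows any HD node to receive within the same block in which it transmits. In the following, every HD node obeys (\ref{eq:hd}) with an unclocked switch, and every link is an AWGN link with unit gain.

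\begin{corollary}
Let every node have power $P$ and a fixed out-of-band allowance $\eta\in(0,1]$. Two HD terminals can send to each other simultaneously at rate $\frac13\ln P-O(1)$ each, i.e., with sum pre-log $4/3$. The rate $\frac13\ln P-O(1)$, i.e., pre-log $2/3$, is also achievable over a chain of any number of HD relays in which each node hears only its predecessor.
\end{corollary}
\begin{IEEEproof}
Take $\kappa=3$ and $Q=P$ in Section~\ref{sec:ach}. Every transmitter uses a maximal $\sqrt{32\pi L/\theta}$-separated subset of (\ref{eq:body}) and operates like the relay in Lemma~\ref{lem:design}. The last node of a chain listens on $S(f_0)$. The volume bound gives the rate $\frac12\ln(\theta P)-O(1)=\frac13\ln P-O(1)$. On its listening set, a node observes its neighbor's waveform $f+z$ in white noise, where $\|z\|_L\le\sqrt L/2$. It subtracts $f_0$ and projects as in Lemma~\ref{lem:design}. The total perturbation has norm below $1.6\sqrt L$ with probability tending to one, whereas (\ref{eq:frame}) separates the codewords by at least $4\sqrt L$ on the listening set. Hence, all nodes decode correctly. In the chain, each relay forwards its data in the next block.
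\end{IEEEproof}

\section{Numerical Examples}

Table~\ref{tab} lists the exact pre-logs given by Theorems~\ref{thm:main} and~\ref{thm:clock} for equal SNRs. The loss relative to ideal FD relaying is $(1-\alpha)/2$ for predetermined schedules and $(1-\alpha)/4$ for data-dependent ones. Thus, data-dependent switching removes half of the loss for every $0\le\alpha<1$.

\begin{table}[h]
\centering
\caption{Pre-log for $P_1=P_2=P$ and $\eta=P^\alpha$}\label{tab}
\begin{tabular}{lccc}
\toprule
Switching & $\alpha=0$ & $\alpha=1/4$ & $\alpha=1/2$\\
\midrule
Predetermined, any speed & $1/2$ & $5/8$ & $3/4$\\
Data-dependent, $\nu=P^{1/16}$ & $9/16$ & $11/16$ & $13/16$\\
Data-dependent, $\nu=P^{1/8}$ & $5/8$ & $3/4$ & $7/8$\\
Data-dependent, $\nu=P^{1/4}$ or unclocked & $3/4$ & $13/16$ & $7/8$\\
\bottomrule
\end{tabular}
\end{table}

For unequal links, let $P_1=P$ and $P_2=P^\beta$ with $\beta>0$, and fix $\eta$. Theorem~\ref{thm:main} gives the pre-log $\min\{\beta,\max\{3/4,\beta/(1+\beta)\}\}$, whereas conventional relaying attains $\beta/(1+\beta)$. Hence, the HD constraint costs no pre-log for $\beta\le3/4$, and conventional relaying has the optimal pre-log exactly when $\beta\ge3$.

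These comparisons are asymptotic. We have not optimized $K$, and our bounds do not establish a gain at moderate SNR.

\section{Conclusions}

We have approximated the capacity of the continuous-time two-hop HD relay channel with AWGN links and an instantaneous switch. The gap is at most doubly logarithmic in the SNR whenever the relay's out-of-band allowance is bounded away from zero. For equal SNRs and a fixed allowance, the pre-log is $3/4$, and it is achieved by listening at the zero crossings of the relay's own waveform. Reaching it requires a data-dependent schedule and a clock exponent of at least $1/4$. It remains open whether the doubly logarithmic term can be removed, and what the pre-log is when the allowance decays polynomially with the SNR.

\end{document}
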